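# Inertial Contraction-Type Methods for Continuous Monotone Inclusions: Convergence with Damping and Divergence without It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial contraction-type method with Armijo line search for the inclusion $0\in Au+Bu$ in a real Hilbert space, where $A$ is maximal monotone and $B$ is monotone and merely continuous. Babu, Irfan, Yao and Zhao recently stated that this method converges weakly. We show that it can fail to do so in every infinite-dimensional Hilbert space and for every choice of its parameters, even when $B$ is $C^\infty$ with linear growth. The example also applies to Tseng's method. We then prove that an arbitrarily weak coupling to one auxiliary variable restores weak convergence under continuity alone. This result needs no condition on the domain of $A$, allows more inertia, and gives the rate $o(1/\sqrt k)$ for the displacement together with an estimate for the resolvent residual. For the uncoupled method, an explicit average always converges weakly, and the iterates can fail only when the step sizes are square summable but not summable.

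**Keywords:** Hilbert space; monotone inclusion; inertial method; line search; uniform continuity; weak convergence

**Mathematics Subject Classification:** 47H05; 47J25; 65K15

## 1 Introduction

Convex programs, variational inequalities and saddle-point problems can all be written as the search for a zero of a sum of monotone operators. Let $H$ be a real Hilbert space, let $A:H\rightrightarrows H$ be maximal monotone, and let $B:H\to H$ be monotone and continuous. The monotone variational inclusion problem is
$$\text{find } u^*\in\Omega:=(A+B)^{-1}(0).\tag{1}$$
Its solutions are the fixed points of the forward–backward map
$$T_\lambda:=J_{\lambda A}(I-\lambda B),\qquad J_{\lambda A}:=(I+\lambda A)^{-1},\quad\lambda>0.$$
Iterating $T_\lambda$ [13] works for cocoercive $B$ and small $\lambda$, but fails for a rotation of the plane. Tseng [18] added a correction,
$$v_k=T_{\lambda_k}u_k,\qquad u_{k+1}=v_k-\lambda_k(Bv_k-Bu_k),\tag{2}$$
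and selected $\lambda_k$ by backtracking. Projection and contraction methods [10, 17], applied to (1) by Zhang and Wang [20], move in the same direction by an amount determined by a separating hyperplane. Inertial terms entered proximal methods through Alvarez and Attouch [2]. Their interplay with relaxation is studied in [3, 5].

In finite dimension, continuity of $B$ suffices for backtracking methods of this kind; see [11, 18]. In infinite dimension the known theorems assume more. Tseng uses a local form of uniform continuity, and Briceño-Arias and Davis [8] use uniform continuity on weakly compact sets. The recent results of Muñoz García and Roldán [14, Theorem 4.5] and Atenas et al. [4] require either the latter property or steps bounded away from zero.

Babu, Irfan, Yao and Zhao [1] considered the backtracking scheme
$$\begin{cases}w_k=u_k+\vartheta_k(u_k-u_{k-1}),\qquad v_k=T_{\lambda_k}w_k,\\ \phi_k=w_k-v_k-\lambda_k(Bw_k-Bv_k),\\ u_{k+1}=w_k-\gamma\,\dfrac{\langle w_k-v_k,\phi_k\rangle}{\|\phi_k\|^2}\,\phi_k.\end{cases}\tag{3}$$
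Their main theorem asserts weak convergence when $B$ is continuous and $\operatorname{dom}A=H$, with $\min_{j\le k}\|u_j-v_j\|=O(1/\sqrt k)$. The proof rests on the claim $\inf_k\lambda_k>0$, which continuity does not provide.

We determine what holds under continuity alone. To do so we embed (3) in a family with a damping parameter $\kappa\ge0$, where $\kappa=0$ gives (3).

1. **For every $\kappa>0$ the iterates converge weakly** (Theorem 3.9). The domain of $A$ is arbitrary, the inertial range does not depend on the line search, and $O(1/\sqrt k)$ becomes $o(1/\sqrt k)$. The resolvent residual of $A+B$ also tends to zero in norm, with a rate.
2. **For $\kappa=0$ an explicit average always converges weakly** (Theorem 3.10). The iterates themselves converge unless $\sum\lambda_k=\infty$ and $\sum\lambda_k^2<\infty$.
3. **The exceptional case occurs** in every infinite-dimensional space and for all parameters (Theorem 5.1). Thus the theorem of [1] is false as stated, and uniform continuity cannot be deleted from the convergence theorem for (2).

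Consequently, for admissible inertia and constant relaxation, *the scheme converges weakly on every solvable problem (1) if and only if $\kappa>0$ or $\dim H<\infty$.*

The auxiliary variable is taken from the regularized saddle flows of You and Mallada [19]; see also [21]. Comparing an iteration with restarted exact orbits is a classical technique, surveyed in [16]. The contributions here are the convergence theorems without uniform continuity or a lower bound on the steps, and the counterexample.

Section 2 collects background. Section 3 presents the algorithms and proves weak convergence. Section 4 treats strong and linear convergence, and Section 5 contains the examples.

## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. Expanding squares gives the following relations.

- **(I)** If $y^+=y-\tau r$, then for all $v,z$,
$$\|y^+-z\|^2\le\|y-z\|^2-2\tau\langle r,v-z\rangle+\|y^+-v\|^2.$$
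The two sides differ by $\|y-v\|^2$.
- **(II)** $\|(1+\theta)a-\theta b\|^2=(1+\theta)\|a\|^2-\theta\|b\|^2+\theta(1+\theta)\|a-b\|^2$.
- **(III)** $\|a-\theta b\|^2\ge(1-\theta)\|a\|^2-\theta(1-\theta)\|b\|^2$ for $\theta\ge0$.

We use standard facts from [6]. The operator $M:=A+B$ is maximal monotone. Its graph is sequentially weak–strong closed, and $\Omega$ is closed and convex. If $J$ is the resolvent of a maximal monotone operator, then $J$ and $I-J$ are nonexpansive on $H$. As $\lambda\downarrow0$, $J_{\lambda A}w$ tends to the projection of $w$ onto $\overline{\operatorname{dom}A}$.

**Definition 2.1.** For $\kappa>0$, the *resolvent residual* is $R_\kappa:=I-J_{M/\kappa}$.

If $p\in Mz$, then $z=J_{M/\kappa}(z+p/\kappa)$, so $\|R_\kappa z\|\le\|p\|/\kappa$. Also $\kappa R_\kappa x\in M(x-R_\kappa x)$. Hence, if $R_\kappa x_k\to0$, every weak cluster point of $\{x_k\}$ lies in $\Omega$.

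**Lemma 2.2** (Opial, Passty; see [15, 16]). *Suppose that $\Omega\neq\emptyset$ and that $\lim\|x_k-u^*\|$ exists for each $u^*\in\Omega$. Let $\{\tilde x_k\}$ be either $\{x_k\}$ or the sequence $\sum_{j\le k}\tau_jx_j/\sum_{j\le k}\tau_j$, where $\tau_j>0$ and $\sum\tau_j=\infty$. If all weak cluster points of $\{\tilde x_k\}$ lie in $\Omega$, then $\{\tilde x_k\}$ converges weakly.*

**Lemma 2.3** (Kobayashi [12]; see [16]). *Let $U(t)$ be the semigroup of $\dot x\in-Mx$. If $p_0\in Mz_0$ and $z_j=J_{\tau_jM}z_{j-1}$ with $\tau_j>0$, then*
$$\|z_n-U(\tau_1+\dots+\tau_n)z_0\|\le\|p_0\|(\tau_1^2+\dots+\tau_n^2)^{1/2}.$$

The next lemma is well known.

**Lemma 2.4.** *If $0<\lambda<\lambda'$, then $\|w-T_\lambda w\|\le\|w-T_{\lambda'}w\|\le(\lambda'/\lambda)\|w-T_\lambda w\|$.*

*Proof.* Put $a=w-T_\lambda w$ and $b=w-T_{\lambda'}w$. Monotonicity of $A$ gives $\langle a/\lambda-b/\lambda',b-a\rangle\ge0$. By Cauchy–Schwarz, $(\|a\|/\lambda-\|b\|/\lambda')(\|b\|-\|a\|)\ge0$, which is the assertion. ∎

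## 3 Weak Convergence

**Assumption 3.1.**

- **(A1)** $\Omega\ne\emptyset$.
- **(A2)** $A$ is maximal monotone.
- **(A3)** $B:H\to H$ is monotone and continuous.
- **(A4)** $0\le\vartheta_k\le\vartheta_{k+1}\le\vartheta<1$ and $0<\underline\gamma\le\gamma_k\le\gamma<2$, where
$$\nu:=\frac{2-\gamma}{\gamma}>\frac{\vartheta(1+\vartheta)}{(1-\vartheta)^2}.\tag{4}$$

**Algorithm 3.2** (inertial contraction-type method).

**Initialization.** Choose $s>0$, $\mu,\sigma\in(0,1)$ and $u_0,u_1\in H$. Put $\mathbb G=\{s\mu^j:j\ge0\}$, $\lambda_0=s$ and $k=1$.

**Step 1.** Set $w_k=u_k+\vartheta_k(u_k-u_{k-1})$.

**Step 2.** Pick $s_k\in\mathbb G$ with $s_k\ge\lambda_{k-1}$. Let $\lambda_k$ be the first $\lambda$ among $s_k,\mu s_k,\mu^2s_k,\dots$ such that
$$\lambda\|Bw_k-BT_\lambda w_k\|\le\sigma\|w_k-T_\lambda w_k\|,\tag{5}$$
and set $v_k=T_{\lambda_k}w_k$.

**Step 3.** If $v_k=w_k$, stop, since this point solves (1). Otherwise set
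$$\phi_k=w_k-v_k-\lambda_k(Bw_k-Bv_k),\qquad\delta_k=\langle w_k-v_k,\phi_k\rangle/\|\phi_k\|^2.$$

**Step 4.** Set $u_{k+1}=w_k-\gamma_k\delta_k\phi_k$, increase $k$ by one, and return to Step 1.

**Algorithm 3.3** (damped method). Fix $\kappa>0$. Run Algorithm 3.2 in $H\times H$ with
$$\mathbf A(x,x')=Ax\times\{0\},\qquad\mathbf B(x,x')=\big(Bx+\kappa(x-x'),\ \kappa(x'-x)\big).$$
Denote the iterates by $(u_k,u_k')$, $(v_k,v_k')$, and so on.

**Remark 3.4.**

(a) The pair $(\mathbf A,\mathbf B)$ inherits (A1)–(A3), with solution set $\{(u^*,u^*):u^*\in\Omega\}$. Each trial still costs one resolvent of $A$ and one evaluation of $B$. Setting $\kappa=0$ and $u_0'=u_1'$ recovers Algorithm 3.2.

(b) The method of [1] is the case $s_k=s$, $\gamma_k=\gamma$. Tseng's method is the case $\vartheta=0$, $\gamma_k=1/\delta_k$, which satisfies (A4) by (6) below.

(c) Condition (4) is the trade-off between inertia and relaxation known from [3, 5]. With $\mathcal E=\nu\big(\frac{1-\sigma}{1+\sigma}\big)^4$, the argument in [1] needs $\vartheta<\mathcal E/(1+\mathcal E+\max\{1,\mathcal E\})$. Since $\max\{1,\mathcal E\}\ge\vartheta+\mathcal E(1-\vartheta)$, that condition implies $\mathcal E(1-\vartheta)^2>\vartheta(1+\vartheta)$, and hence (4). For the values $\gamma=1.9$, $\sigma=0.9$ used in [1], the bound on $\vartheta$ rises from about $4\cdot10^{-7}$ to about $0.045$.

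From now on we assume that the algorithm does not stop, and we put
$$r_k=\phi_k/\lambda_k,\qquad t_k=\gamma_k\delta_k\lambda_k,\qquad\hat v_k=T_{\lambda_k/\mu}w_k.$$
Thus $u_{k+1}=w_k-t_kr_k$.

**Proposition 3.5.** *Under (A2) and (A3), Step 2 terminates, $0\ne r_k\in Mv_k$, and*
$$(1-\sigma)\|w_k-v_k\|\le\|\phi_k\|\le(1+\sigma)\|w_k-v_k\|,\qquad\frac1{1+\sigma}\le\delta_k\le\frac1{1-\sigma}.\tag{6}$$
*If a trial step is rejected at iteration $k$, then*
$$\|r_k\|\le\frac{1+\sigma}{\sigma\mu}\|Bw_k-B\hat v_k\|.\tag{7}$$

*Proof.* If $w_k\in\Omega$, the first trial is accepted. Otherwise, by Lemma 2.4, $\|w_k-T_\lambda w_k\|/\lambda$ is bounded away from zero on $(0,s]$. As $\lambda\downarrow0$, $T_\lambda w_k$ tends to the projection $p$ of $w_k$ onto $\overline{\operatorname{dom}A}$. If $p=w_k$, then $Bw_k-BT_\lambda w_k\to0$. If $p\ne w_k$, this difference stays bounded while $\|w_k-T_\lambda w_k\|/\lambda\to\infty$. In both cases (5) holds for small $\lambda$.

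The definition of the resolvent gives $r_k\in Mv_k$. With $d=w_k-v_k$, the test (5) reads $\|d-\phi_k\|\le\sigma\|d\|$. This yields the bounds on $\|\phi_k\|$ and the upper bound on $\delta_k$. Squaring it gives
$$2\langle d,\phi_k\rangle\ge\|\phi_k\|^2+(1-\sigma^2)\|d\|^2\ge\frac{2}{1+\sigma}\|\phi_k\|^2,$$
which is the lower bound. Finally, rejection of $\lambda_k/\mu$ and Lemma 2.4 give $\|Bw_k-B\hat v_k\|>\sigma\mu\|w_k-v_k\|/\lambda_k$, and (7) follows from (6). ∎

To absorb the inertial term we use coefficients of the type introduced in [5]:
$$a_k=\sum_{i\ge k}\vartheta_k\vartheta_{k+1}\cdots\vartheta_i.$$
They are nondecreasing, are bounded by $\vartheta/(1-\vartheta)$, and satisfy $a_k=\vartheta_k(1+a_{k+1})$. Put
$$d_k=u_k-u_{k-1},\qquad y_k=u_k+a_kd_k,\qquad\tau_k=(1+a_{k+1})t_k.$$
Since $d_{k+1}=\vartheta_kd_k-t_kr_k$, we have
$$y_{k+1}=u_k+(1+a_{k+1})d_{k+1}=y_k-\tau_kr_k.\tag{8}$$
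By (6), the ratios $t_k/\lambda_k$ and $\tau_k/\lambda_k$ lie between positive constants. Define
$$\varepsilon_k=\operatorname{diam}\{u_k,u_{k+1},w_k,v_k,\hat v_k,y_k,y_{k+1}\}.$$
Below, $c$ and $C$ denote positive constants independent of $k$.

**Lemma 3.6.** *Let Assumption 3.1 hold, let $u^*\in\Omega$, and put $g_k=\langle r_k,v_k-u^*\rangle\ge0$. Then $\sum\varepsilon_k^2<\infty$, $\sum\lambda_kg_k<\infty$, and $\lim\|u_k-u^*\|$ exists.*

*Proof.* We follow the energy method of [2]. Lemma 2.4 and (6) give
$$\mu\|w_k-\hat v_k\|\le\|w_k-v_k\|\le C\|u_{k+1}-w_k\|,$$
so $\varepsilon_k\le C(\|d_k\|+\|d_{k+1}\|)$. Put $h_k=\|u_k-u^*\|^2$. Expanding and using the definition of $\delta_k$,
$$h_{k+1}=\|w_k-u^*\|^2-\frac{2-\gamma_k}{\gamma_k}\|d_{k+1}-\vartheta_kd_k\|^2-2t_kg_k.$$
Apply (II) to the first term. Apply (III) to the second, with $\theta=\vartheta$ and $b=(\vartheta_k/\vartheta)d_k$ (take $b=0$ if $\vartheta=0$). With $\chi=\vartheta(1+\vartheta)+\nu\vartheta(1-\vartheta)$, we obtain
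$$h_{k+1}-\vartheta_kh_k+\nu(1-\vartheta)\|d_{k+1}\|^2+2t_kg_k\le h_k-\vartheta_kh_{k-1}+\chi\|d_k\|^2.$$
By (4), $2c_0:=\nu(1-\vartheta)-\chi>0$. Set
$$E_k=h_k-\vartheta_kh_{k-1}+(\chi+c_0)\|d_k\|^2.$$
Because $\vartheta_{k+1}\ge\vartheta_k$ and $c_0(\|d_k\|^2+\|d_{k+1}\|^2)\ge c\varepsilon_k^2$,
$$E_{k+1}+c\varepsilon_k^2+2t_kg_k\le E_k.\tag{9}$$
Hence $h_k\le\vartheta h_{k-1}+E_1$. So $\{h_k\}$ is bounded and $\{E_k\}$ is bounded below, and summing (9) shows that both series converge. Finally, (I) and (8) give $\|y_{k+1}-u^*\|^2\le\|y_k-u^*\|^2+\varepsilon_k^2$. Thus $\|y_k-u^*\|$ converges, and so does $\|u_k-u^*\|$. ∎

The distances $\varepsilon_k$ need not be summable. The next lemma shows that only their squares accumulate when we compare the method with an exact proximal sequence.

**Lemma 3.7.** *Let Assumption 3.1 hold and put $\eta_m=(\sum_{j\ge m}\varepsilon_j^2)^{1/2}$. Fix $m$, and define $z_{m+1}=v_m$ and $z_{k+1}=J_{\tau_kM}z_k$ for $k>m$. Then for each $k>m$ there is $p_k\in Mz_k$ such that*
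$$\|y_k-z_k\|\le\eta_m,\qquad\|p_k\|\le\|r_m\|,\qquad\|z_{k+1}-z_k\|\le\tau_k\|r_m\|.$$

*Proof.* Take $p_{m+1}=r_m$ and $p_{k+1}=(z_k-z_{k+1})/\tau_k$. Monotonicity gives $\langle p_k-p_{k+1},p_{k+1}\rangle\ge0$, so $\|p_k\|$ is nonincreasing. This proves the last two bounds.

By (8), $y_{k+1}-z_{k+1}=y_k-z_k-\tau_k(r_k-p_{k+1})$. Apply (I) with $v=v_k-z_{k+1}$ and $z=0$:
$$\|y_{k+1}-z_{k+1}\|^2\le\|y_k-z_k\|^2-2\tau_k\langle r_k-p_{k+1},v_k-z_{k+1}\rangle+\varepsilon_k^2.$$
The inner product is nonnegative, and $\|y_{m+1}-z_{m+1}\|\le\varepsilon_m$. Summation gives the first bound. ∎

**Lemma 3.8.** *Let Assumption 3.1 hold.*

*(a) If $\inf\|r_k\|=0$, then $\{u_k\}$ converges weakly to a point of $\Omega$.*

*(b) If $\sum\lambda_k^2=\infty$, or if $Bw_k-B\hat v_k\to0$, then $\inf\|r_k\|=0$.*

*(c) If $\sum\lambda_k<\infty$, then $\inf\|r_k\|=0$ and $\{u_k\}$ converges strongly to a point of $\Omega$.*

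*Proof.* (a) Since no $r_k$ vanishes, $\liminf\|r_k\|=0$. Lemma 3.7 gives $\|R_1y_k\|\le\eta_m+\|r_m\|$ for all $k>m$. Hence $R_1y_k\to0$ and $R_1u_k\to0$, and Lemma 2.2 applies.

(b) By (6), $\lambda_k\|r_k\|\le(1+\sigma)\varepsilon_k$, which settles the first case. In the second case, use (7) if rejections occur at infinitely many iterations. Otherwise $\lambda_k$ is eventually nondecreasing, and the first case applies.

(c) For each $m$, the sequence $\{z_k\}$ of Lemma 3.7 has finite length. Therefore $\limsup_{k,l\to\infty}\|y_k-y_l\|\le2\eta_m$. Letting $m\to\infty$ shows that $\{y_k\}$ converges strongly. The sequences $\{u_k\}$, $\{w_k\}$ and $\{\hat v_k\}$ have the same limit. Continuity of $B$ at that point gives $Bw_k-B\hat v_k\to0$. Now apply (b) and (a). ∎

**Theorem 3.9.** *Let Assumption 3.1 hold and let $\kappa>0$. The sequences $\{u_k\}$ and $\{u_k'\}$ of Algorithm 3.3 converge weakly to the same point of $\Omega$. Moreover,*
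$$\|R_\kappa u_k\|\to0,\qquad\sum_k\lambda_k\|R_\kappa u_k\|^2<\infty,\tag{10}$$
*and, with $\Lambda_k=\lambda_1+\dots+\lambda_k$,*
$$\min_{j\le k}\|u_j-v_j\|=o(1/\sqrt k),\qquad\min_{j\le k}\|R_\kappa u_j\|=o(1/\sqrt{\Lambda_k}).\tag{11}$$

*Proof.* We apply the preceding results in $H\times H$. The symbols $M$ and $R_\kappa$ continue to refer to $H$.

Put $e_k=v_k-v_k'$ and $\alpha_k=\kappa\tau_k$, so that $\{\alpha_k\}$ is bounded. The residual of Proposition 3.5 is now $(m_k+\kappa e_k,-\kappa e_k)$ with $m_k\in Mv_k$. Hence
$$g_k=\langle m_k,v_k-u^*\rangle+\kappa\|e_k\|^2\ge\kappa\|e_k\|^2.\tag{12}$$
Equation (8) and Lemma 3.6 give
$$y_{k+1}=y_k-\tau_k(m_k+\kappa e_k),\qquad y_{k+1}'=y_k'+\alpha_ke_k,\qquad\sum\alpha_k\|e_k\|^2<\infty.$$
We show that $y_k$ follows the resolvent of $y_k'$. Let
$$p_k=J_{M/\kappa}y_k',\qquad b_k=\|y_k-p_k\|,\qquad c_k=\|y_k'-p_k\|=\|R_\kappa y_k'\|.$$
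Since $\kappa(y_k'-p_k)\in Mp_k$, monotonicity yields
$$\begin{aligned}2\langle m_k+\kappa e_k,v_k-p_k\rangle&\ge2\kappa\langle(v_k-p_k)+(y_k'-v_k'),v_k-p_k\rangle\\&\ge\kappa\big(\|v_k-p_k\|^2-\varepsilon_k^2\big)\\&\ge\kappa\big(\tfrac12\|y_{k+1}-p_k\|^2-2\varepsilon_k^2\big).\end{aligned}$$
By (I) with $v=v_k$ and $z=p_k$,
$$(1+\alpha_k/2)\|y_{k+1}-p_k\|^2\le b_k^2+(1+2\alpha_k)\varepsilon_k^2.$$
Nonexpansiveness of the resolvent gives $b_{k+1}\le\|y_{k+1}-p_k\|+\alpha_k\|e_k\|$. Use $(a+b)^2\le a^2/\theta+b^2/(1-\theta)$ with $\theta=(1+\alpha_k/4)/(1+\alpha_k/2)$ to obtain
$$(1+\alpha_k/4)\,b_{k+1}^2\le b_k^2+C\big(\varepsilon_k^2+\alpha_k\|e_k\|^2\big).$$
The last term is summable. Hence $\{b_k\}$ converges and $\sum\alpha_kb_{k+1}^2<\infty$.

Next, $c_{k+1}\le b_{k+1}+\|e_k\|+2\varepsilon_k$, so $\sum\alpha_kc_{k+1}^2<\infty$. Since $R_\kappa$ is nonexpansive, $c_{k+1}-c_k\le\alpha_k\|e_k\|$. Therefore
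$$c_{k+1}^2-c_k^2\le2c_{k+1}(c_{k+1}-c_k)\le\alpha_k\big(c_{k+1}^2+\|e_k\|^2\big),$$
and $\{c_k\}$ converges as well. The triangle inequality gives
$$\|R_\kappa u_k\|\le b_{k+1}+2c_{k+1}+\varepsilon_k,\qquad\|u_k-u_k'\|\le b_{k+1}+c_{k+1}+2\varepsilon_k.\tag{13}$$
This proves that the series in (10) converges.

If $\sum\lambda_k<\infty$, Lemma 3.8(c) gives strong convergence to some $(u^*,u^*)$ with $u^*\in\Omega$, and so $R_\kappa u_k\to0$.

If $\sum\lambda_k=\infty$, the limits of $b_k$ and $c_k$ must be zero. By (13), $R_\kappa u_k\to0$ and $u_k-u_k'\to0$. Every weak cluster point of $(u_k,u_k')$ therefore has the form $(u^*,u^*)$ with $u^*\in\Omega$, and Lemma 2.2 gives weak convergence.

It remains to prove (11). If $\Lambda_k$ is bounded, the second estimate follows from $R_\kappa u_k\to0$. Otherwise, let $k\to\infty$ and then $m\to\infty$ in
$$(\Lambda_k-\Lambda_m)\min_{j\le k}\|R_\kappa u_j\|^2\le\sum_{j>m}\lambda_j\|R_\kappa u_j\|^2.$$
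The first estimate follows in the same way from $\sum\varepsilon_j^2<\infty$. ∎

We now return to the undamped method. For the exact proximal point algorithm, the roles of averaging and of the condition $\sum\lambda_k^2=\infty$ go back to Brézis and Lions [7].

**Theorem 3.10.** *Let Assumption 3.1 hold, and consider Algorithm 3.2.*

*(a) With $\rho_k=\min_{j\le k}\|r_j\|$, the averages*
$$\bar u_k=\frac{v_k+\rho_k\sum_{j\le k}t_jv_j}{1+\rho_k\sum_{j\le k}t_j}$$
*converge weakly to a point of $\Omega$.*

*(b) The sequence $\{u_k\}$ converges weakly to a point of $\Omega$ in each of the following cases:*

1. *$\sum\lambda_k<\infty$ or $\sum\lambda_k^2=\infty$;*
2. *$B$ is uniformly continuous on bounded sets, as happens when $\dim H<\infty$;*
3. *every trajectory of $\dot x\in-Mx$ converges weakly to a point of $\Omega$.*

*Proof.* (a) Suppose first that $\rho_k\to0$. By Lemma 3.8(a), $v_k\rightharpoonup u^*\in\Omega$. If $\sum t_j<\infty$, then $\bar u_k-v_k\to0$. If $\sum t_j=\infty$, then $\bar u_k$ is a convex combination of $v_k$ and $\sum_{j\le k}t_jv_j/\sum_{j\le k}t_j$, and both converge weakly to $u^*$.

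Suppose next that $\inf\rho_k>0$. Then $\sum\lambda_k=\infty$ by Lemma 3.8(c). Put $\tilde v_k=\sum_{j\le k}\tau_jv_j/\sum_{j\le k}\tau_j$. For $p\in Mz$, summing (I) along (8) and using monotonicity gives
$$2\Big(\sum_{j\le k}\tau_j\Big)\langle p,\tilde v_k-z\rangle\le\|y_1-z\|^2+\eta_1^2.$$
Every weak cluster point $x$ of $\{\tilde v_k\}$ thus satisfies $\langle p,z-x\rangle\ge0$ on the graph of $M$, so $x\in\Omega$ by maximality. By Lemma 2.2, $\{\tilde v_k\}$ converges weakly. Finally, $\bar u_k-\tilde v_k\to0$, because $\{v_k\}$ is bounded, $\rho_k\sum_{j\le k}t_j\to\infty$, and $\tau_j/t_j=1+a_{j+1}$ converges.

(b) Cases 1 and 2 follow from Lemma 3.8. In case 3 we may assume $\sum\tau_k=\infty$ and $\sum\tau_k^2<\infty$. For $m<n<k$, Lemmas 3.7 and 2.3 give
$$\|y_k-U(\tau_n+\dots+\tau_{k-1})z_n\|\le\eta_m+\|r_m\|\Big(\sum_{j\ge n}\tau_j^2\Big)^{1/2}.$$
So the right side bounds the distance from $\Omega$ of every weak cluster point of $\{u_k\}$. Let $n\to\infty$, then $m\to\infty$, and apply Lemma 2.2. ∎

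**Remark 3.11.** By Bruck's theorem [9], case 3 holds whenever $A+B$ is the subdifferential of a proper lower semicontinuous convex function. Also, if $\inf\lambda_k>0$, the second rate in (11) is $o(1/\sqrt k)$.

## 4 Strong Convergence

The strong convergence proofs in [1] also use $\inf\lambda_k>0$. Lemma 3.8(c) allows us to do without it.

**Assumption 4.1.** There is a nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$, positive on $(0,\infty)$, such that $\langle p-p',x-x'\rangle\ge\varphi(\|x-x'\|)$ whenever $p\in Mx$ and $p'\in Mx'$.

**Theorem 4.2.** *Under Assumptions 3.1 and 4.1, Algorithms 3.2 and 3.3 converge strongly to the unique solution $u^*$. If $\varphi(t)=\beta t^2$ with $\beta>0$ and $B$ is Lipschitz near $u^*$, then $\|u_k-u^*\|\le C\theta^k$ for some $\theta\in(0,1)$.*

*Proof.* If $\sum\lambda_k<\infty$, use Lemma 3.8(c). Otherwise Lemma 3.6 gives $g_k\to0$ along a subsequence. Along it, $v_k\to u^*$, and for Algorithm 3.3 also $v_k'\to u^*$, by (12). Since the distance to the solution has a limit, the whole sequence converges strongly.

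For the rate it suffices to treat Algorithm 3.2, because $\mathbf A+\mathbf B$ is strongly monotone when $M$ is. Let $L>0$ be a Lipschitz constant of $B$ near $u^*$. For large $k$, a rejection gives
$$\sigma\|w_k-\hat v_k\|<(\lambda_k/\mu)L\|w_k-\hat v_k\|,$$
so $\lambda_k>\sigma\mu/L$. Without a rejection, $\lambda_k\ge\lambda_{k-1}$. Hence $\inf\lambda_k>0$.

Now $E_k$ decreases to $0$, and (9) gives
$$E_{k+1}\le C\big(\|v_k-u^*\|^2+\varepsilon_k^2\big)\le C'(E_k-E_{k+1}).$$
So $E_k$ decays geometrically. The same holds for $h_k$, since $h_k\le\vartheta h_{k-1}+E_k$. ∎

## 5 Examples

### 5.1 Failure of the undamped method

**Theorem 5.1.** *Let $H$ be infinite-dimensional. Fix $s>0$, $\mu,\sigma\in(0,1)$, and any sequence $\vartheta_k\in[0,\vartheta]$ with $\vartheta<1$. Let either $\gamma_k\equiv\gamma\in(0,2)$ or $\gamma_k=1/\delta_k$. There exist a bounded linear skew operator $A$, a monotone $C^\infty$ operator $B$ with $\|Bx\|\le C(1+\|x\|)$, and a point $u_0=u_1$ with the following properties:*

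- *$\Omega=\{0\}$;*
- *Algorithm 3.2 produces steps $\lambda_k$ of exact order $1/k$;*
- *the weak cluster points of $\{u_k\}$ form a circle of positive radius centred at $0$.*

*If $\vartheta=0$, one can take $A=0$.*

We first run the method on a linear problem with steps too small to stop a rotation. We then add the gradient of a convex function that vanishes along this run but makes the line search reject every larger step.

*Proof.* It suffices to work in $H=\mathbb C\oplus L^2([0,1];\mathbb C)$, regarded as a real Hilbert space. Any infinite-dimensional Hilbert space contains a copy of it, and on the orthogonal complement we may take $A=0$, $B=I$ and zero initial data.

We identify $H$ with the $L^2$ space of Lebesgue measure on $[0,1]$ plus a unit mass at $1$. A continuous function $x(\omega)$ then represents the vector $(x(1),x)$. The operator $(Sx)(\omega)=-i\omega x(\omega)$ is skew and injective, with norm one.

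We shall choose $q\ge0$, then $\Delta_0>0$, and then a large integer $N$. The $O$-terms are uniform in the indices, in $\omega$, and in large $N$. When $\gamma_k=1/\delta_k$, put $\gamma=1$.

**Step 1: a linear run.** Let $A=-qS$ and $B_0=(1+q)S$. The forward–backward map of $(A,B_0)$ is multiplication by
$$P_\lambda=\frac{1+i(1+q)\lambda\omega}{1+iq\lambda\omega},\qquad\log P_\lambda=i\lambda\omega+(q+\tfrac12)\lambda^2\omega^2+O(\lambda^3).\tag{14}$$
Put $\ell_k=1/(k+N)$, and let $\lambda_k$ be the largest point of $\mathbb G$ not exceeding $\ell_k$. Then $\lambda_k$ is nonincreasing and $\mu\ell_k<\lambda_k\le\ell_k$. Run Algorithm 3.2 for $(A,B_0)$ from $u_0=u_1\equiv1$, with these prescribed steps in place of the line search.

We have $\phi_k=\lambda_kSv_k$ and $w_k-v_k=\phi_k/(1+i(1+q)\lambda_k\omega)$. So $\delta_k$ is a weighted mean of $(1+(1+q)^2\lambda_k^2\omega^2)^{-1}$, and $t_k=\gamma\lambda_k+O(\ell_k^3)$. Therefore $u_{k+1}=Q_kw_k$, where $Q_k=1+it_k\omega P_{\lambda_k}$ satisfies
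$$\log Q_k=i\gamma\lambda_k\omega-\tfrac12\gamma(2-\gamma)\lambda_k^2\omega^2+O(\ell_k^3).$$
Write $w_k=e^{\xi_k}u_k$. Then $\xi_1=0$ and $\xi_{k+1}=F_{\vartheta_{k+1}}(\xi_k+\log Q_k)$, where
$$F_\theta(z)=\log\big(1+\theta(1-e^{-z})\big)=\theta z-\tfrac12\theta(1+\theta)z^2+O(|z|^3).$$

Put $\vartheta'=(1+\vartheta)/2$, and take $N$ so large that $(\ell_{k+1}/\ell_k)^3\ge(1+\vartheta')/2$ for all $k$. For $n\in\{1,2,3\}$, induction gives
$$x_1=0,\quad|x_{k+1}|\le\vartheta'|x_k|+C\ell_k^n\quad\Longrightarrow\quad|x_k|\le\frac{2C}{1-\vartheta'}\ell_k^n.\tag{15}$$
Near zero, $|F_\theta(z)|\le\vartheta'|z|$ for all $\theta\in[0,\vartheta]$. The induction with $n=1$ therefore gives $\xi_k=O(\ell_k)$. It also shows that all the logarithms are defined and that $w_k$ vanishes nowhere.

Define real sequences by $b_1=c_1=0$ and
$$\begin{aligned}b_{k+1}&=\vartheta_{k+1}(b_k+\gamma\lambda_k),\\c_{k+1}&=\vartheta_{k+1}\big(c_k+\tfrac12\gamma(2-\gamma)\lambda_k^2\big)-\tfrac12\vartheta_{k+1}(1+\vartheta_{k+1})(b_k+\gamma\lambda_k)^2.\end{aligned}$$
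By (15), $0\le b_k\le C\ell_k$ and $|c_k|\le C\ell_k^2$, with $C$ independent of $q$ and $N$. Applying (15) to $\xi_k-ib_k\omega$ with $n=2$, and then to $\xi_k-ib_k\omega+c_k\omega^2$ with $n=3$, gives
$$\xi_k=ib_k\omega-c_k\omega^2+O(\ell_k^3).$$
Since $w_{k+1}=e^{\xi_{k+1}}Q_kw_k$, we obtain
$$w_{k+1}=w_k\exp\big(i\alpha_k\omega-\beta_k\omega^2+O(\ell_k^3)\big),\tag{16}$$
with $\alpha_k=\gamma\lambda_k+b_{k+1}$ and $\beta_k=\frac12\gamma(2-\gamma)\lambda_k^2+c_{k+1}$. These satisfy
$$\gamma\lambda_k\le\alpha_k=O(\ell_k),\qquad|\beta_k|\le K\lambda_k\alpha_k,\tag{17}$$
where $K$ depends only on $\gamma,\vartheta,\mu$.

We now fix $q$. If $\vartheta=0$, then $\beta_k=K\lambda_k\alpha_k$ with $K=1-\gamma/2\in(0,1)$, and we take $q=0$. If $\vartheta>0$, we take $q=(2K+1)^2/(1-\mu^2)$.

Let $X_k=\sum_{j<k}\alpha_j$ and $Y_k=\sum_{j<k}\beta_j$. Since $\sum\ell_k^2\le1/N$,
$$w_k=\exp\big(iX_k\omega+\zeta_k(\omega)\big),\qquad\zeta_k=O(1/N),\tag{18}$$
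and $\zeta_k$ converges uniformly. Here $X_k\to\infty$ and $X_{k+1}-X_k\to0$. By the Riemann–Lebesgue lemma, the $L^2$ component of $w_k$ tends weakly to zero. Its $\mathbb C$ component clusters at exactly the points of a circle of positive radius. Since $u_k-w_k\to0$, the sequence $\{u_k\}$ has the required cluster set.

**Step 2: separating the larger trial points.** Let
$$\mathcal K=\{w_j,v_j:j\ge1\}=\{P_\lambda w_j:j\ge1,\ \lambda\in\{0,\lambda_j\}\}.$$
Fix $k$, and put $L=\lambda_k/\mu$, $a=(K+1)L$ and $n_k=(0,e^{ia\omega}w_k)$. We claim that
$$\sup_{x\in\mathcal K}\langle n_k,x\rangle<\langle n_k,P_Lw_k\rangle\le\langle n_k,P_\lambda w_k\rangle\qquad(L\le\lambda\le s).\tag{19}$$

For the second inequality, put $h=\lambda\omega$. Then
$$\operatorname{Re}(e^{-ia\omega}P_\lambda)=\cos a\omega+\frac{qh^2\cos a\omega+h\sin a\omega}{1+q^2h^2}.$$
Its derivative in $h$ has the sign of $\sin a\omega+qh(2\cos a\omega-qh\sin a\omega)$. For large $N$ this is nonnegative on $0\le h\le s$. Integration against $|w_k|^2$ proves the inequality.

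For the first inequality, take $x=P_\lambda w_j\in\mathcal K$, and write $\Delta=X_j-X_k$ and $Y=Y_j-Y_k$.

*Near points.* Suppose $|\Delta|\le\Delta_0$, where $\Delta_0\le\gamma\mu\log(1/\mu)$. If $j<k$, then
$$|\Delta|\ge\gamma\mu\sum_{i=j}^{k-1}\ell_i\ge\gamma\mu\log(\ell_j/\ell_k).$$
So the grid point $\mu\lambda_j$ is at most $\ell_k$, which gives $\lambda_j\le L$. Thus, whatever the order of $j$ and $k$, we have $\lambda_i\le L$ for $i\ge\min\{j,k\}$. By (17), $|Y|\le KL|\Delta|$, and the errors in (16) between $j$ and $k$ add up to $O(L^2|\Delta|)$. From (14) and (16),
$$\operatorname{Re}\frac{e^{-ia\omega}x}{w_k}=1-\Big[\tfrac12(\Delta+\lambda-a)^2+Y-(q+\tfrac12)\lambda^2\Big]\omega^2+O\big((|\Delta|+L)^3\big).$$
The same formula holds for $P_Lw_k$, with $\Delta=Y=0$ and $\lambda=L$. Subtracting and integrating gives
$$\langle n_k,P_Lw_k-x\rangle=W\int_0^1\omega^2|w_k|^2\,d\omega+O\big((|\Delta|+L)^3\big),\tag{20}$$
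where
$$W=\tfrac12\Delta^2-(a-\lambda)\Delta+Y+a(L-\lambda)+q(L^2-\lambda^2).$$
There are three cases.

- If $j<k$, then $\Delta\le-\gamma\mu L$ and $a-\lambda\ge KL$. Hence $W\ge\Delta^2/2$.
- If $j\ge k$ and $\vartheta>0$, then $\Delta\ge0$ and $\lambda\le\mu L$. Hence
$$W\ge\tfrac12\Delta^2-(2K+1)L\Delta+(2K+1)^2L^2.$$
- If $j\ge k$ and $\vartheta=0$, then $Y\ge K\lambda\Delta$, because the steps are nonincreasing. Hence
$$W\ge\tfrac12\Delta^2-(K+1)(L-\lambda)\Delta+(K+1)(L-\lambda)^2.$$
This form is positive definite in $(\Delta,L-\lambda)$ since $K<1$, and $L-\lambda\ge(1-\mu)L$.

In every case $W\ge c(|\Delta|+L)^2$, with $c>0$ independent of $j,k,\Delta_0,N$. The integral in (20) equals $1/3+O(1/N)$. Choose $\Delta_0$ small and then $N$ large. The right side of (20) is then at least $c'L^2$, with $c'>0$ independent of $x$.

*Far points.* If $|\Delta|>\Delta_0$, then (18) gives
$$\langle n_k,x\rangle=\frac{\sin\Delta}{\Delta}+O(1/N),\qquad\langle n_k,P_Lw_k\rangle=1+O(1/N).$$
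Since $\sup_{|\Delta|>\Delta_0}(\sin\Delta)/\Delta<1$, enlarging $N$ completes the proof of (19).

The supremum in (19) is at least $\langle n_k,w_k\rangle\ge1/2$. Divide $n_k$ by this supremum, keeping the same name. Then $\{n_k\}$ is bounded, $n_k\rightharpoonup0$, and
$$\langle n_k,x\rangle\le1\quad(x\in\mathcal K),\qquad\langle n_k,z\rangle>1\quad(z\in\mathcal R_k),\tag{21}$$
where $\mathcal R_k=\{P_\lambda w_k:\lambda\in\mathbb G,\ \lambda>\lambda_k\}$. Each $\mathcal R_k$ is finite, and $\mathcal R=\bigcup_k\mathcal R_k$ is bounded.

**Step 3: a smooth convex function.** For fixed $j$, the set $\{\overline{P_\lambda}\,n_j:0\le\lambda\le s\}$ is compact in $\{0\}\oplus L^2$. Hence $\langle n_j,P_\lambda w_k\rangle\to0$ as $k\to\infty$, uniformly in $\lambda$. So only finitely many $z\in\mathcal R$ satisfy $D_j(z):=\langle n_j,z\rangle-1>0$.

Let $\psi:\mathbb R\to\mathbb R$ be convex and $C^\infty$, zero on $(-\infty,0]$ and positive elsewhere. Choose $\theta_j>0$ so large that
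$$\theta_j\psi(D_j(z)/2)>D_j(z)/2\qquad\text{whenever }z\in\mathcal R\text{ and }D_j(z)>0.\tag{22}$$
We use an implicit smoothing of the kind familiar from smooth renorming theory. Put
$$\Psi(x,t)=\sum_j\theta_j\psi(D_j(x)-t)-t,\qquad x\in H,\ t>-1.$$
The sum is locally finite, because $\{n_j\}$ is bounded and weakly null. Thus $\Psi$ is convex and $C^\infty$, with $\partial_t\Psi\le-1$ and $\Psi(x,0)\ge0$.

Let $f(x)\ge0$ be the unique root of $\Psi(x,\cdot)$. The function $f$ is convex, since its epigraph is $\{(x,t):t\ge0,\ \Psi(x,t)\le0\}$. By the implicit function theorem it is $C^\infty$, and
$$\nabla f(x)=\frac{\sum_j\pi_jn_j}{1+\sum_j\pi_j},\qquad\pi_j=\theta_j\psi'(D_j(x)-f(x))\ge0.$$
So $\nabla f$ is bounded, and by (21) it vanishes on $\mathcal K\cup\{0\}$. Since $\pi_j>0$ implies $\langle n_j,x\rangle>1$, we also have
$$\langle\nabla f(x),x\rangle\ge\frac{\sum_j\pi_j}{1+\sum_j\pi_j}.\tag{23}$$

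Let $z\in\mathcal R$ and $t=f(z)$. By (21), $t>0$. If $D_j(z)>0$, then (22) gives $\Psi(z,D_j(z)/2)>0$, so $t>D_j(z)/2$. Hence $D_j(z)-t\le t$ for all $j$. Convexity gives $\psi(h)\le h\psi'(h)$, and therefore
$$t=\sum_j\theta_j\psi(D_j(z)-t)\le t\sum_j\pi_j.$$
By (23), $\langle\nabla f(z),z\rangle\ge1/2$. As $\mathcal R$ is bounded, $\inf_{z\in\mathcal R}\|\nabla f(z)\|>0$.

**Step 4: the line search reproduces the run.** Put $B=B_0+\Theta\nabla f$ with $\Theta>0$. This operator is monotone, $C^\infty$ and of linear growth, and $0\in\Omega$. Conversely, if $Sx+\Theta\nabla f(x)=0$, then $\langle\nabla f(x),x\rangle=0$. By (23) all $\pi_j$ vanish, so $Sx=0$ and $x=0$.

Suppose that Algorithm 3.2 for $(A,B)$ agrees with the run of Step 1 up to $w_k$. Since $\nabla f(w_k)=0$, its trial points are $P_\lambda w_k$. For $z=P_\lambda w_k\in\mathcal R_k$ we have $\|w_k-z\|\le\lambda\|w_k\|$. If $\Theta$ is large enough, independently of $k$ and $z$, then
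$$\|Bw_k-Bz\|\ge\Theta\|\nabla f(z)\|-(1+q)s\|w_k\|>\|w_k\|\ge\|w_k-z\|/\lambda.$$
Thus every trial step larger than $\lambda_k$ is rejected. The step $\lambda_k$ is accepted, because $\nabla f(v_k)=0$ and $(1+q)\lambda_k\le\sigma$ for large $N$. The update uses $B$ only at $w_k$ and $v_k$, where $B=B_0$. By induction the two runs coincide. ∎

**Remark 5.2.** This example satisfies all the hypotheses of [1] on $A$ and $B$. For $\vartheta=0$ and $\gamma_k=1/\delta_k$ it is a counterexample for Tseng's method with $A=0$, that is, for the extragradient method with backtracking. In the example $\|u_k-v_k\|=O(1/k)$, although no weak cluster point is a solution. The displacement alone therefore does not measure accuracy, which is why Theorem 3.9 also estimates $R_\kappa u_k$.

### 5.2 The inertial bound

**Example 5.3.** Take $H=\mathbb C$, $B=0$ and $Au=-i(h/s)u$ with small $h>0$. Let $\vartheta_k\equiv\vartheta$ and $\gamma_k\equiv\gamma$. Algorithm 3.2 has $\lambda_k=s$, $\delta_k=1$ and $u_{k+1}=Qw_k$, where $Q=1-\gamma+\gamma/(1-ih)$.

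The sequence $u_k=e^{ky}$ is a run whenever $y=\log Q+F_\vartheta(y)$. The implicit function theorem gives a solution $y=i\gamma h/(1-\vartheta)+O(h^2)$. Substituting it back,
$$(1-\vartheta)\operatorname{Re}y=\frac{\gamma^2h^2}{2}\Big(\frac{\vartheta(1+\vartheta)}{(1-\vartheta)^2}-\frac{2-\gamma}{\gamma}\Big)+O(h^3).$$
If (4) is strictly reversed, this run is unbounded for small $h$. So, apart from the case of equality, (4) cannot be relaxed in Theorem 3.10(b).

The values $\gamma=1$, $\vartheta=0.4$, $\sigma=0.01$ give such a run. They satisfy the bound $\vartheta<\mathcal E/(\mathcal E+\max\{1,\mathcal E\})$ printed in [1], which is weaker than the one its proof needs (Remark 3.4(c)).

## 6 Conclusion

For a continuous monotone operator in infinite dimension, the inertial contraction-type method and Tseng's method need not converge weakly, although an explicit average always does. One auxiliary variable, with any positive coupling, makes the iterates converge without any uniform continuity.

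Our results have three limits. As in [1], $B$ is defined on the whole space. The residual rate is expressed through $\Lambda_k$, whose growth we do not control under continuity alone. Finally, we prove a linear rate only when $B$ is Lipschitz near the solution, so we do not recover the linear rate stated in [1] for all continuous $B$.
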